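# Fitzpatrick domains and maximal monotonicity under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a real reflexive Banach space. We prove that a nonempty closed convex subset $C$ of $E\times E^*$ contains a maximal monotone set exactly when the duality product is nonpositive on the barrier cone of $C$. Every monotone subset of $C$ then has a maximal monotone extension inside $C$. We use this to characterize the closures of the domains of LC–functions and, when $E$ is separable, the closures of the domains of the Fitzpatrick functions of monotone sets. When $E$ is finite–dimensional, the closure of the domain of the Fitzpatrick function of a maximal monotone set is the intersection of the half–spaces with null normal that contain the set. The sets that occur are then described by nonexpansive maps between subsets of a sphere. The half–space formula also holds for everywhere defined, bounded, semicoercive maximal monotone multifunctions, but it fails for some maximal monotone set in every infinite–dimensional reflexive space.

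## 1. Introduction

Throughout, $E$ is a nonzero real reflexive Banach space, $B:=E\times E^*$ and $q(x,x^*):=\langle x,x^*\rangle$. A *Fitzpatrick domain* is the effective domain of the Fitzpatrick function of a nonempty monotone subset of $B$. In the language of Simons [15], it is the graph of the *fitzpatrification* of a monotone multifunction. The sum, surjectivity, Hammerstein and Brezis–Haraux theorems of [15] all have hypotheses stated in terms of these convex sets. We ask which convex sets they are, and how they can be read off from the multifunction.

The projections of a Fitzpatrick domain onto $E$ and $E^*$ are well understood (see [15, Lemmas 5.3 and 7.1] and [16, Section 4]). For a subdifferential, the closure of the domain is a rectangle [2]. For the domain itself, the closest general results known to us are the necessary conditions of Svaiter [16] and Voisei [17], which we recall in Lemma 2.5. We obtain conditions that are necessary and sufficient.

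Our starting point is Theorem 3.1. A nonempty closed convex set $C\subset B$ contains a maximal monotone set if, and only if, $q\le0$ on the barrier cone of $C$. In that case, maximal monotone extension can always be carried out inside $C$. This leads to Theorem 3.5: the closures of the domains of the LC–functions of [15] are exactly the *obtuse* sets, those for which any two outward normals have nonpositive pairing.

Section 4 is about the *null hull* of a maximal monotone set $A$. This is the intersection of the half–spaces containing $A$ whose normals $n$ satisfy $q(n)=0$. Theorem 4.2 determines all null hulls and shows that each is a Fitzpatrick domain. Theorem 4.5 shows that the closure of the Fitzpatrick domain of $A$ *equals* the null hull of $A$, under a compactness condition that is automatic in finite dimensions. These results lead to an explicit finite–dimensional classification in Theorem 4.6. Theorem 4.8 shows that the compactness condition cannot be omitted in any infinite–dimensional reflexive space.

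A different criterion is therefore needed in infinite dimensions. Theorem 5.4 supplies one whenever $E$ is separable, with no compactness or interiority hypothesis. It involves only a hull operation on the finite subsets of $C$, and makes no reference to monotonicity.

In Section 6, we show that the null hull of a maximal monotone $S$ records exactly which inclusions $x^*\in S(x+y)+Ty$ can be solved approximately, as $T$ runs over all maximal monotone multifunctions. We also give an application to rectangularity.

We characterize Fitzpatrick domains up to closure. We do not determine which parts of the boundary can belong to one, and we do not know whether Theorem 5.4 needs separability.

Two ideas from other subjects have guided us. In Minkowski space, domains of dependence are cut out by null hyperplanes (see Mess [14], Bonsante [5] and Barbot [1]). Section 4 gives a counterpart of this for the form $q$. Theorem 5.4 is modeled on the Cartan–Thullen characterization of domains of holomorphy [7]. No result from either subject is used in the proofs.

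## 2. Convex functions that majorize $q$

We give $B$ the norm $\sqrt{\|x\|^2+\|x^*\|^2}$, and identify $B$ with its dual through the symmetric pairing
$$\lfloor (x,x^*),(y,y^*)\rfloor:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$
Conjugates and annihilators refer to this pairing. We have $q(v)=\frac12\lfloor v,v\rfloor$ and $|q|\le j:=\frac12\|\cdot\|^2$. A set $P$ is monotone when $q\ge0$ on $P-P$. A vector $n$ is *null* if $q(n)=0$. "Maximal monotone" always means maximal in $B$.

For $a\in B$, define the affine function
$$\ell_a(v):=\lfloor v,a\rfloor-q(a)=q(v)-q(v-a).$$
For a nonempty set $Q\subset B$, let $\iota_Q$ be its indicator function, and put
$$\varphi_Q:=\sup_{a\in Q}\ell_a,\qquad \sigma_Q:=\sup_{a\in Q}\lfloor a,\cdot\rfloor,\qquad \operatorname{bar}Q:=\operatorname{dom}\sigma_Q .$$
These are the Fitzpatrick function, the support function and the barrier cone of $Q$. Clearly
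$$\varphi_Q(v+tk)\le\varphi_Q(v)+t\sigma_Q(k)\qquad(v,k\in B,\ t>0).\tag{2.0.1}$$

If $P$ is nonempty and monotone, let $\psi_P$ be the convex hull of the function $q+\iota_P$. For any convex combination,
$$\textstyle\sum_i\lambda_iq(p_i)-q\big(\sum_i\lambda_ip_i\big)=\frac12\sum_{i,r}\lambda_i\lambda_rq(p_i-p_r).$$
Hence $\psi_P\ge q$, with equality on $P$. Also $\operatorname{dom}\psi_P=\operatorname{co}P$ and $\psi_P^*=\varphi_P$.

An *LC–function* is a proper convex function $h$ on $B$ such that $h^*\ge h\ge q$. We write $M(h):=\{v\in B: h(v)=q(v)\}$. Part (a) below is due to Fitzpatrick [11] (see also [15, Section 4]). Part (b) is [15, Theorem 3.9 and Corollary 3.10].

**Theorem 2.1.** (a) *If $A$ is maximal monotone then $\varphi_A$ is an LC–function and $M(\varphi_A)=A$.*

(b) *If $h$ is an LC–function then $M(h)=M(h^*)$, and this set is maximal monotone.*

The next lemma will be used whenever we need to join two majorants of $q$.

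**Lemma 2.2.** *Let $f,g\ge q$ be proper and convex, with $g\ge f^*$. Then there is a convex function $h$ such that $q\le h\le\min(f,g)$ and $\operatorname{dom}h=\operatorname{co}(\operatorname{dom}f\cup\operatorname{dom}g)$.*

*Proof.* Let $v\in\operatorname{dom}f$, $u\in\operatorname{dom}g$ and $\lambda\in[0,1]$. Since $\lfloor u,v\rfloor\le f(v)+g(u)$,
$$q\big((1-\lambda)v+\lambda u\big)=(1-\lambda)^2q(v)+\lambda(1-\lambda)\lfloor u,v\rfloor+\lambda^2q(u)\le(1-\lambda)f(v)+\lambda g(u).$$
So we can take for $h$ the convex hull of $\min(f,g)$. □

Lemma 2.3 is due to Martínez-Legaz and Svaiter [13]. We include the short proof.

**Lemma 2.3.** *If $f\ge q$ is proper and convex then $\varphi_A\le f$ for some maximal monotone set $A$.*

*Proof.* By Zorn's lemma, there is a minimal convex function $h$ with $q\le h\le f$. Suppose that $h^*(u)<h(u)$ for some $u$. Apply Lemma 2.2 to $h$ and $\max(h^*(u),q(u))+\iota_{\{u\}}$. Minimality gives $h(u)\le\max(h^*(u),q(u))$, so $h(u)=q(u)$. But then $h^*(u)\ge\lfloor u,u\rfloor-h(u)=h(u)$, a contradiction.

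Thus $h$ is an LC–function, and $A:=M(h^*)$ is maximal monotone. For $a\in A$, we have $\ell_a=\lfloor\cdot,a\rfloor-h^*(a)\le h\le f$. □

It follows that every Fitzpatrick domain comes from a maximal monotone set.

**Lemma 2.4.** *Every nonempty monotone set $P$ has a maximal monotone extension $A$ with $\operatorname{dom}\varphi_A=\operatorname{dom}\varphi_P$.*

*Proof.* Lemmas 2.2 and 2.3 give a maximal monotone $A$ with $\varphi_A\le\psi_P$ and $\varphi_A\le\max(\varphi_P,j)$. The first inequality gives $P\subset M(\varphi_A)=A$. Hence $\varphi_P\le\varphi_A\le\max(\varphi_P,j)$. □

In Lemma 2.5, (a) is [16, Theorem 4.6], both (a) and (b) are contained in [17, Theorem 1], and (c) is a standard consequence of convexity.

**Lemma 2.5.** *Let $A$ be maximal monotone. Then:*

(a) *$q\le0$ on $\operatorname{bar}A$.*

(b) *If $u\in\operatorname{dom}\varphi_A$ and $n$ is null then $\lfloor u,n\rfloor\le\sigma_A(n)$.*

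(c) *If $\varphi_A(b)\le q(b)+\varepsilon$ then $\varphi_A\ge\frac12(q+\ell_b)-\varepsilon$ on $B$.*

*Proof.* For $u\in\operatorname{dom}\varphi_A$ and $k\in\operatorname{bar}A$, (2.0.1) gives
$$q(u)+t\lfloor u,k\rfloor+t^2q(k)\le\varphi_A(u)+t\sigma_A(k).$$
Letting $t\to\infty$ proves (a) and (b). For (c), expand the inequality $q\big(\frac12(u+b)\big)\le\frac12\varphi_A(u)+\frac12(q(b)+\varepsilon)$. □

## 3. Maximal monotone subsets of a convex set

We now prove a converse of Lemma 2.5(a). Condition (c) below is the form that will be used in Theorem 3.5, Theorem 4.2 and Section 5. Recall that a nonempty closed convex set $C$ consists of those $v$ for which $\lfloor v,k\rfloor\le\sigma_C(k)$ for all $k\in\operatorname{bar}C$.

**Theorem 3.1.** *Let $E$ be reflexive and $C\subset B$ be nonempty, closed and convex. The following are equivalent:*

(a) *$C$ contains a maximal monotone set.*

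(b) *$q\le0$ on $\operatorname{bar}C$.*

(c) *If $f\ge q$ is proper and convex and $\operatorname{dom}f\subset C$, there is a maximal monotone set $A\subset C$ with $\varphi_A\le f$.*

(d) *Every nonempty monotone subset of $C$ has a maximal monotone extension contained in $C$.*

*Proof.* Lemma 2.5(a) gives (a)$\Rightarrow$(b). The choice $f:=\psi_P$ gives (c)$\Rightarrow$(d). Applying (d) to a singleton gives (a).

Assume (b), let $f$ be as in (c), and put
$$h(w):=\inf\{f(v)+\sigma_C(k): v+k=w\}.$$
If $v\in\operatorname{dom}f\subset C$ and $k\in\operatorname{bar}C$ then
$$f(v)+\sigma_C(k)\ge q(v)+\lfloor v,k\rfloor+q(k)=q(v+k).$$
So $h$ is convex and $q\le h\le f$. Lemma 2.3 provides a maximal monotone $A$ with $\varphi_A\le h$. Fix $v\in\operatorname{dom}f$. For $a\in A$, $k\in\operatorname{bar}C$ and $t>0$,
$$\ell_a(v)+t\lfloor a,k\rfloor=\ell_a(v+tk)\le f(v)+t\sigma_C(k).$$
Letting $t\to\infty$ gives $\lfloor a,k\rfloor\le\sigma_C(k)$. Hence $a\in C$. □

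**Remark 3.2.** If $C=D\times E^*$ then (b) is automatic. In this case, (d) is the known extension theorem with prescribed convex domain, which originates with Debrunner and Flor [10] (see also [3] and [8, Theorem 2.3]). With $C=D\times R$, the theorem decides when the domain and range can be constrained simultaneously.

If $C$ is a closed linear subspace then (b) says that the adjoint relation is monotone. If $C$ is also monotone, we recover the Brezis–Browder maximality criterion [6]. Extensions that are required to stay close to a given map have been studied by Ciosmak [9].

**Definition 3.3.** A nonempty closed convex set $C\subset B$ is *obtuse* if $\lfloor k,k'\rfloor\le0$ for all $k,k'\in\operatorname{bar}C$. Taking $k=k'$ shows that an obtuse set satisfies the conditions of Theorem 3.1.

**Lemma 3.4.** *Let $C\subset B$ be nonempty, closed and convex.*

(a) *$C$ is obtuse if, and only if, $C+\operatorname{bar}C\subset C$.*

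(b) *If $C=\bigcap_i\{v:\lfloor v,k_i\rfloor\le c_i\}$, where $\lfloor k_i,k_r\rfloor\le0$ for all $i,r$, then $C$ is obtuse.*

*Proof.* If $C$ contains a ray with direction $k$ then $\lfloor k,\cdot\rfloor\le0$ on $\operatorname{bar}C$. Conversely, this inequality implies that $C+k\subset C$. This proves (a).

In (b), $C$ contains rays with the directions $k_i$. So $\lfloor k_i,k\rfloor\le0$ for all $i$ and all $k\in\operatorname{bar}C$. Hence $C+\operatorname{bar}C\subset C$. □

**Theorem 3.5.** *Let $E$ be reflexive and $C\subset B$ be nonempty, closed and convex. The following are equivalent:*

(a) *$C$ is obtuse.*

(b) *$C=\operatorname{dom}h$ for some lower semicontinuous LC–function $h$.*

(c) *$C=\overline{\operatorname{dom}h}$ for some LC–function $h$.*

*In particular, the closure of every Fitzpatrick domain is obtuse.*

*Proof.* (a)$\Rightarrow$(b). Theorem 3.1(c) gives a maximal monotone $A\subset C$ with $\varphi_A\le j+\iota_C$. Put $h:=\varphi_A+\iota_C$. Then $h$ is convex and lower semicontinuous, $h\ge q$, and $\operatorname{dom}h=C$. Since $h=q$ on $A$, we have $h^*\ge\varphi_A$.

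It remains to show that $h^*(u)=\infty$ for $u\notin C$. Choose $k$ with $\lfloor u,k\rfloor>\sigma_C(k)$, and let $a\in A$. By Lemma 3.4(a) and (2.0.1), $h(a+tk)\le q(a)+t\sigma_C(k)$ for all $t>0$. Therefore
$$h^*(u)\ge\ell_a(u)+t\big(\lfloor u,k\rfloor-\sigma_C(k)\big)\to\infty .$$

(b)$\Rightarrow$(c) is trivial.

(c)$\Rightarrow$(a). By Theorem 2.1(b), we can choose $a\in\operatorname{dom}h^*$. If $k\in\operatorname{bar}C$ and $t>0$ then $h^*(a+tk)\le h^*(a)+t\sigma_C(k)<\infty$. So $a+tk\in\operatorname{dom}h^*\subset\operatorname{dom}h\subset C$, and thus $\lfloor k,\cdot\rfloor\le0$ on $\operatorname{bar}C$.

The last assertion follows from Lemma 2.4 and Theorem 2.1(a). □

## 4. The null hull of a maximal monotone set

**Definition 4.1.** The *null hull* of a nonempty set $Q\subset B$ is
$$N(Q):=\{u\in B:\ \lfloor u,n\rfloor\le\sigma_Q(n)\text{ for every null vector }n\}.$$
We say that $Q$ is *null–convex* if $N(Q)=Q$. The support functions of $Q$ and $N(Q)$ agree on null vectors, so $N(Q)$ is null–convex. Lemma 2.5(b) says that
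$$A\text{ maximal monotone}\quad\Longrightarrow\quad\operatorname{dom}\varphi_A\subset N(A).\tag{4.1.1}$$

**Theorem 4.2.** *Let $E$ be reflexive. The null hulls of maximal monotone sets are exactly the obtuse null–convex sets. For each such set $C$, there is a maximal monotone $A$ with $\operatorname{dom}\varphi_A=N(A)=C$.*

*Proof.* Let $A$ be maximal monotone and $n,n'\in\operatorname{bar}A$ be null. Then $\lfloor n,n'\rfloor=q(n+n')\le0$ by Lemma 2.5(a). So $N(A)$ is obtuse by Lemma 3.4(b).

Conversely, let $C$ be obtuse and null–convex. Theorem 3.1(c) gives a maximal monotone $A\subset C$ with $\varphi_A\le j+\iota_C$. Then
$$C\subset\operatorname{dom}\varphi_A\subset N(A)\subset N(C)=C.\qquad\square$$

We next give a condition under which (4.1.1) becomes an equality after taking the closure.

**Definition 4.3.** A monotone set $A$ is *compact at infinity* if the conditions
$$a_i\in A,\qquad\|a_i\|\to\infty,\qquad\sup_i\frac{q(a_i)}{\|a_i\|}<\infty,\qquad\frac{a_i}{\|a_i\|}\to n\text{ weakly}\tag{4.3.1}$$
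imply that $n$ is a nonzero null vector. Translating $A$ does not affect this property. For fixed $a\in A$, we have $q(a_i)\ge\ell_a(a_i)$. So (4.3.1) always implies that $q(a_i/\|a_i\|)\to0$.

As usual, $G(S)$, $D(S)$ and $R(S)$ denote the graph, domain and range of a multifunction $S\colon E\rightrightarrows E^*$.

**Example 4.4.** (a) If $\dim E<\infty$ then every monotone set is compact at infinity, since the convergence in (4.3.1) is in norm.

(b) Let $S$ be monotone and bounded on bounded sets, with $D(S)=E$. Suppose that $S$ is *semicoercive*: for some finite–dimensional subspace $X$ of $E$ and some $\alpha,\beta>0$ and $p>1$,
$$\langle x,x^*\rangle\ge\alpha\operatorname{dist}(x,X)^p-\beta(1+\|x\|)\qquad\big((x,x^*)\in G(S)\big).$$
Then $G(S)$ is compact at infinity.

To see this, let $a_i=(x_i,x_i^*)$ satisfy (4.3.1), with $q(a_i)\le\kappa\|a_i\|$ and $\kappa>0$. Let $\gamma$ bound $S$ on the ball of radius $\kappa+1$. Testing monotonicity against the points of that ball gives
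$$(\kappa+1)\|x_i^*\|\le\kappa(\|x_i\|+\|x_i^*\|)+\gamma(\kappa+1+\|x_i\|).$$
Hence $\|a_i\|=O(\|x_i\|)$, and semicoercivity gives $\operatorname{dist}(x_i,X)=o(\|x_i\|)$. So $x_i/\|a_i\|$ converges in norm to a nonzero limit. Thus $n\ne0$ and $q(n)=\lim q(a_i/\|a_i\|)=0$.

**Theorem 4.5.** *Let $E$ be reflexive, and let $A$ be maximal monotone and compact at infinity. Then*
$$\overline{\operatorname{dom}\varphi_A}=N(A).$$

*Proof.* Translating $A$ translates both sides, so we may assume that $0\in A$. Then $q\ge0$ on $A$. Put $\Omega:=\operatorname{dom}\varphi_A$ and $L:=\Omega^\perp$.

We first remove $L$. If $z\in L$ then $\varphi_A(\cdot+z)=\varphi_A$, since $A\subset\Omega$. In particular $z\in\Omega$, so $q(z)=0$. For $a\in A$, it follows that $\varphi_A(a+z)=q(a)=q(a+z)$. Thus $A+L=A$. The vectors $\pm z$ are null and $\sigma_A(\pm z)=0$, so also $N(A)\subset L^\perp$.

If $L$ were infinite–dimensional, it would contain unit vectors $z_i$ tending weakly to $0$. The points $iz_i\in A$ would then violate Definition 4.3. So $L$ is finite–dimensional, and has a closed complement $W$ in $B$. Any $a\in A$ has the form $w+z$ with $w\in A\cap W$ and $z\in L$, and $\ell_a=\ell_w$ on $L^\perp$. Consequently
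$$\varphi_A=\varphi_{A\cap W}\quad\text{on }L^\perp.\tag{4.5.1}$$

Now let $u\in N(A)$ and $\kappa:=\|u\|+1$. Let $Z$ be the set of weak limits of sequences $a_i/\|a_i\|$, where $a_i\in A\cap W$, $\|a_i\|\to\infty$ and $q(a_i)\le\kappa\|a_i\|$. In a reflexive space, each point in the weak closure of a bounded set is the weak limit of a sequence from that set. Applying this in $B\times\mathbb R$ to
$$\big\{(a/\|a\|,\,1/\|a\|):\ a\in A\cap W,\ \|a\|\ge1,\ q(a)\le\kappa\|a\|\big\},$$
we see that $Z$ is weakly compact.

Each $n\in Z$ is a nonzero null vector in $W$. So $n\notin L$, and $\lfloor\cdot,n\rfloor$ is not constant on $\Omega$. Thus the weakly open sets $\{n:\lfloor v,n\rfloor<\sigma_\Omega(n)\}$, for $v\in\Omega$, cover $Z$. Take a finite subcover and let $v_0\in\Omega$ be the average of the corresponding points $v$. (Take $v_0:=0$ if $Z$ is empty.) Then
$$\lfloor v_0,n\rfloor<\sigma_\Omega(n)\qquad(n\in Z).\tag{4.5.2}$$

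Let $u_t:=(1-t)u+tv_0\in L^\perp$, where $t\in(0,1)$ is small enough that $\|u_t\|\le\kappa$. Suppose that $u_t\notin\Omega$. By (4.5.1), there are $a_i\in A\cap W$ with $0<\ell_{a_i}(u_t)\to\infty$. Then
$$0\le q(a_i)\le\lfloor u_t,a_i\rfloor\le\kappa\|a_i\|\quad\text{and}\quad\|a_i\|\to\infty .$$
Along a subsequence, $a_i/\|a_i\|\to n\in Z$ weakly and $q(a_i)/\|a_i\|\to c\le\lfloor u_t,n\rfloor$. For $v\in\Omega$, dividing $\ell_{a_i}(v)\le\varphi_A(v)$ by $\|a_i\|$ gives $\lfloor v,n\rfloor\le c$. Hence
$$\sigma_\Omega(n)\le\lfloor u_t,n\rfloor .$$
On the other hand, $n$ is null, so $\lfloor u,n\rfloor\le\sigma_A(n)\le\sigma_\Omega(n)$. With (4.5.2), this gives $\lfloor u_t,n\rfloor<\sigma_\Omega(n)$, a contradiction.

Thus $u_t\in\Omega$ for all small $t>0$, and $u\in\overline\Omega$. The opposite inclusion follows from (4.1.1). □

In finite dimensions, therefore, the closure of $\operatorname{dom}\varphi_A$ depends only on the convex hull of $A$. We can also list all the sets that occur.

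**Theorem 4.6.** *Let $E=E^*=\mathbb R^d$, with Euclidean unit sphere $\Sigma$, and let $C\subset B$ be nonempty, closed and convex. The following are equivalent:*

(a) *$C$ is the closure of a Fitzpatrick domain.*

(b) *$C=\operatorname{dom}\varphi_A$ for some maximal monotone set $A$.*

(c) *$C$ is obtuse and null–convex.*

(d) *There are a possibly empty set $\Lambda\subset\Sigma$, a nonexpansive map $\tau\colon\Lambda\to\Sigma$ and a function $c\colon\Lambda\to\mathbb R$ such that*
$$C=\big\{(x,x^*):\ \langle x+x^*,\xi\rangle-\langle x-x^*,\tau\xi\rangle\le c(\xi)\ \text{ for all }\xi\in\Lambda\big\}.$$

*Proof.* Lemma 2.4 and Theorems 4.5 and 4.2 give (a)$\Rightarrow$(c). Theorem 4.2 gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial.

The nonzero null vectors are the positive multiples of the vectors $n(\xi,\eta):=(\xi+\eta,\xi-\eta)$ with $\xi,\eta\in\Sigma$. By direct computation,
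$$\lfloor(x,x^*),n(\xi,\eta)\rfloor=\langle x+x^*,\xi\rangle-\langle x-x^*,\eta\rangle$$
and
$$\lfloor n(\xi,\eta),n(\xi',\eta')\rfloor=\|\eta-\eta'\|^2-\|\xi-\xi'\|^2 .$$
If (c) holds, the pairs $(\xi,\eta)$ with $n(\xi,\eta)\in\operatorname{bar}C$ therefore form the graph of a nonexpansive map $\tau$. Then (d) holds with $c(\xi):=\sigma_C(n(\xi,\tau\xi))$. The same identities and Lemma 3.4(b) give (d)$\Rightarrow$(c). □

**Example 4.7.** Let $d=1$. The strip $\{|x-x^*|\le1\}$ contains a maximal monotone set, but is not the closure of the domain of an LC–function. The half–plane $\{x\le x^*\}$ is the domain of an LC–function, but is not the closure of a Fitzpatrick domain.

For $d\ge2$, take $\Lambda=\Sigma$, $\tau\equiv e$ and $c\equiv0$. This gives the Fitzpatrick domain $\{\|x+x^*\|\le\langle x-x^*,e\rangle\}$, which is neither a rectangle nor a subspace.

**Theorem 4.8.** *If $E$ is reflexive and infinite–dimensional, there is a maximal monotone set $A$ such that $\overline{\operatorname{dom}\varphi_A}$ is a half–space but $N(A)=B$.*

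*Proof.* Choose $e,e^*$ with $\langle e,e^*\rangle=1$. Put $k:=(e,-e^*)$, so that $q(k)=-1$. Let $(e_i)$ be a normalized basic sequence in $\ker e^*$. By reflexivity, it tends weakly to $0$.

Extend its coefficient functionals to a bounded sequence $(f_i)$ in $E^*$ vanishing at $e$. After passing to a subsequence, $f_i\to f$ weakly, and $f$ vanishes at $e$ and at every $e_i$. The vectors $w_i:=(e_i,f_i-f)$ tend weakly to $0$ and satisfy
$$q(w_i)=1,\qquad\lfloor w_i,k\rfloor=0,\qquad\lfloor w_i,w_r\rfloor=0\quad(i\ne r).$$

Put $p_i:=i(k+w_i)$. Then $q(p_i)=0$, and $q(p_i-p_r)=2ir$ for $i\ne r$. So $P:=\{p_i\}$ is monotone, and
$$\varphi_P(v)=\sup_i\ i\big(\lfloor v,k\rfloor+\lfloor v,w_i\rfloor\big).$$
This is finite if $\lfloor v,k\rfloor<0$ and infinite if $\lfloor v,k\rfloor>0$. Lemma 2.4 gives a maximal monotone $A$ with $\overline{\operatorname{dom}\varphi_A}=\{v:\lfloor v,k\rfloor\le0\}$. By Lemma 2.5(b), any null vector in $\operatorname{bar}A$ is a multiple of $k$, and hence is $0$. So $N(A)=B$. □

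## 5. Fitzpatrick domains in separable spaces

Theorem 4.8 shows that null half–spaces do not suffice in infinite dimensions. We replace them by the following hull operation.

**Definition 5.1.** Let $C\subset B$ be nonempty, closed and convex, and let $F\subset C$ be nonempty and finite. The *hull* $\widehat F$ of $F$ relative to $C$ is the set of $u\in B$ such that, for every sequence $(a_i)$ in $C$,
$$\sup_i\max_{v\in F}\ell_{a_i}(v)<\infty\quad\Longrightarrow\quad\sup_i\ell_{a_i}(u)<\infty .$$
We say that $C$ is *$\ell$–convex* if, for every $p\ge1$, the tuples $(v_1,\dots,v_p)\in C^p$ whose hull is contained in $C$ are dense in $C^p$.

The sequences in this definition are not required to be monotone, and a different one may be used to exclude each point outside $C$. We have to produce a single monotone set that excludes all these points. Lemma 5.2 is the step that creates monotonicity. Monotone supports also arise from extremal problems for barycenters in the martingale transport theory of Kramkov and Sîrbu [12].

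**Lemma 5.2.** *Let $g\colon B\to\mathbb R$ be convex and continuous. Let $m=\sum_i\lambda_ia_i$ be a finite convex combination of points with $g(a_i)\le q(a_i)$, and suppose that $g(m)>q(m)$. Then there is a nonempty finite monotone set $P\subset\operatorname{co}\{a_i\}$ such that $g=q$ on $P$ and*
$$\textstyle\varphi_P\ge\lfloor\cdot,m\rfloor-\sum_i\lambda_iq(a_i).$$

*Proof.* Put $s:=\sum_i\lambda_iq(a_i)$ and $Y:=\{b\in\operatorname{co}\{a_i\}: g(b)\le q(b)\}$. Let $\theta$ be a continuous strictly convex function on the span of the $a_i$.

Consider the finitely supported probability measures $\mu$ on $Y$ that have barycenter $m$ and satisfy $\int g\,d\mu\le s$. One such measure is $\sum_i\lambda_i\delta_{a_i}$. The set $\{(b,g(b),\theta(b)): b\in Y\}$ is compact and finite–dimensional, so its convex hull is compact. Hence one of these measures, $\mu$, minimizes $\int\theta\,d\mu$. Let $P$ be its support. We claim that
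$$\text{a probability measure }\nu\text{ on }P\text{ with barycenter in }Y\text{ is a point mass.}\tag{5.2.1}$$
Otherwise, let $b$ be the barycenter of $\nu$. For small $\eta>0$, the measure $\mu-\eta\nu+\eta\delta_b$ would be a competitor with a strictly smaller integral of $\theta$.

Since $m\notin Y$, $\mu$ is not a point mass. If $g(b)<q(b)$ for some $b\in P$, then $\nu:=(1-t)\delta_b+t\mu$ contradicts (5.2.1) for small $t>0$. So $g=q$ on $P$.

If $b,b'\in P$ and $q(b-b')<0$ then
$$q\big(\tfrac12(b+b')\big)=\tfrac12q(b)+\tfrac12q(b')-\tfrac14q(b-b')>g\big(\tfrac12(b+b')\big),$$
which again contradicts (5.2.1). So $P$ is monotone. Finally,
$$\textstyle\varphi_P\ge\int\ell_b\,d\mu(b)=\lfloor\cdot,m\rfloor-\int g\,d\mu\ge\lfloor\cdot,m\rfloor-s.\qquad\square$$

Lemma 5.3 is the inductive step in Theorem 5.4.

**Lemma 5.3.** *Let $C$ be obtuse, and let $F\subset C$ be nonempty and finite with $\widehat F\subset C$. Let $f\ge q$ be convex with $\operatorname{dom}f=\operatorname{co}F$. Suppose that $k\in\operatorname{bar}C$, $q(k)<0$ and $r>0$. Then there is a nonempty finite monotone set $P\subset C$ such that $f^*=q$ on $P$ and*
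$$\|u\|\le r\ \text{ and }\ \lfloor u,k\rfloor\ge\sigma_C(k)+1/r\quad\Longrightarrow\quad\varphi_P(u)\ge r.\tag{5.3.1}$$

*Proof.* The function $f$ has bounded domain and is bounded below, so $f^*$ is finite and Lipschitz. Put
$$Q:=\{a\in C: f^*(a)\le q(a)\}=\{a\in C:\ell_a\le f\}.$$
This set is nonempty by Theorem 3.1(c), and $\varphi_Q\le f$. We first prove that
$$\operatorname{dom}\varphi_Q\subset C.\tag{5.3.2}$$

Let $u\notin C$. Then $u\notin\widehat F$, so there are $a_i\in C$ such that $\ell_{a_i}(u)\to\infty$ while the functions $\ell_{a_i}$ are uniformly bounded above on $\operatorname{co}F$. Hence there is $\varepsilon\ge0$ with $f^*(a_i)\le q(a_i)+\varepsilon$ for all $i$.

Apply Lemma 2.2 to $f$ and $q(a_i)+\varepsilon+\iota_{\{a_i\}}$, and then use Theorem 3.1(c). We obtain maximal monotone sets $A_i\subset C$ with $\varphi_{A_i}\le f$ and $\varphi_{A_i}(a_i)\le q(a_i)+\varepsilon$. Then $A_i\subset Q$, and Lemma 2.5(c) gives
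$$\varphi_Q(u)\ge\varphi_{A_i}(u)\ge\tfrac12\big(q(u)+\ell_{a_i}(u)\big)-\varepsilon\to\infty .$$
This proves (5.3.2).

Fix $a\in Q$. By (5.3.2),
$$\varphi_Q^*(a+tk)\le q(a)+t\sigma_C(k)\qquad(t>0).$$
Since $\varphi_Q=(q+\iota_Q)^*$ is proper, $\varphi_Q^*$ is the lower semicontinuous convex hull of $q+\iota_Q$. So, for each $t>0$, there is a finite convex combination $m_t=\sum_i\lambda_ib_i$ of points of $Q$ such that
$$\textstyle\|m_t-a-tk\|\le1\quad\text{and}\quad\sum_i\lambda_iq(b_i)\le q(a)+t\sigma_C(k)+1 .$$
As $t\to\infty$, we have $q(m_t)=t^2q(k)+O(t)$ and $f^*(m_t)=O(t)$. Thus $f^*(m_t)>q(m_t)$ for large $t$. Lemma 5.2 now gives a nonempty finite monotone set $P\subset C$ with $f^*=q$ on $P$ and
$$\varphi_P(u)\ge t\big(\lfloor u,k\rfloor-\sigma_C(k)\big)+\ell_a(u)-\|u\|-1\qquad(u\in B).$$
This implies (5.3.1) when $t$ is large enough. □

**Theorem 5.4.** *Let $E$ be separable and reflexive. A nonempty closed convex set $C\subset B$ is the closure of a Fitzpatrick domain if, and only if, it is $\ell$–convex.*

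*Proof.* ($\Rightarrow$) Let $C=\overline{\operatorname{dom}\varphi_P}$, with $P$ monotone. Then $P\subset C$. For any nonempty finite $F\subset\operatorname{dom}\varphi_P$, testing with sequences in $P$ shows that $\widehat F\subset\operatorname{dom}\varphi_P$. So $C$ is $\ell$–convex.

($\Leftarrow$) Choose $F$ with $\widehat F\subset C$, and let $v\in F$. If $k\in\operatorname{bar}C$ and $t>0$ then $v+tk\in\widehat F\subset C$, by (2.0.1). Hence $C$ is obtuse. If all vectors in $\operatorname{bar}C$ are null, Theorem 4.2 finishes the proof.

Otherwise, consider the open half–spaces $\{u:\lfloor u,k\rfloor>\sigma_C(k)\}$ with $k\in\operatorname{bar}C$ and $q(k)<0$. They cover $N(C)\setminus C$. Since $B$ is separable, countably many suffice. List their normals as $k_1,k_2,\dots$, repeating each one infinitely often. Let $z_1,z_2,\dots$ be dense in $C$, again with each term repeated infinitely often.

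Call a list of pairs $(v_i,c_i)\in C\times\mathbb R$ *feasible* if $q(\sum_i\lambda_iv_i)\le\sum_i\lambda_ic_i$ for all finite convex combinations. The *function of the list* is
$$\textstyle v\mapsto\inf\big\{\sum_i\lambda_ic_i:\ v=\sum_i\lambda_iv_i\text{ is a finite convex combination}\big\}.$$
For a feasible list, this function is convex, majorizes $q$, and has domain $\operatorname{co}\{v_i\}$. Conversely, a list is feasible if some convex $h\ge q$ satisfies $h(v_i)\le c_i$ for all $i$.

Start with the single pair $(z_1,q(z_1))$. At stage $r=1,2,\dots$, change the current finite feasible list in three steps.

(i) Increase every $c_i$ by $2^{-r}$. Since $q$ is uniformly continuous on bounded sets, sufficiently small changes in the $v_i$ now preserve feasibility. Use $\ell$–convexity to make such changes, within $C$, so that the hull of $\{v_i\}$ lies in $C$. We also require that each $v_i$ and each $q(v_i)$ change by at most $2^{-r}$. Let $f$ be the function of the resulting list.

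(ii) Apply Lemma 5.3 to $f$, $k_r$ and $r$, obtaining $P_r$. Append the pairs $(b,q(b))$ for $b\in P_r$. Since $f^*$ is convex and equals $q$ on $P_r$, we have $f^*\le\psi_{P_r}$. So the list is still feasible, by Lemma 2.2. Let $g$ be its function.

(iii) Append $\big(z_r,\max(q(z_r),g^*(z_r))\big)$. The second entry is finite because $\operatorname{dom}g$ is bounded. Feasibility is again preserved, by Lemma 2.2.

For a pair $(v,c)$ appended at stage $r$, the total later change in each of $v$, $q(v)$ and $c$ is at most $2^{-r}$. So every pair converges in $C\times\mathbb R$, and the list of limits is feasible. Apply Theorem 3.1(c) to its function. We obtain a maximal monotone $A\subset C$ such that $\varphi_A(v)\le c$ for every limit pair $(v,c)$. In particular, $\operatorname{dom}\varphi_A$ contains a point within $2^{-r}$ of $z_r$ for every $r$. Hence $C\subset\overline{\operatorname{dom}\varphi_A}$.

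Let $b\in P_r$, and let $b'$ be its limit. Then $\varphi_A(b')\le q(b')+2$ and $\ell_{b'}(u)\ge\ell_b(u)-\|u\|-1$. Lemma 2.5(c) gives
$$\varphi_A(u)\ge\tfrac12\big(q(u)+\varphi_{P_r}(u)-\|u\|-1\big)-2\qquad(u\in B,\ r\ge1).\tag{5.4.1}$$
If $u\in N(C)\setminus C$ then (5.3.1) gives $\varphi_{P_r}(u)\ge r$ for infinitely many $r$. So $\varphi_A(u)=\infty$ by (5.4.1). If $u\notin N(C)$ then $u\notin N(A)$, and $\varphi_A(u)=\infty$ by (4.1.1). Thus $\operatorname{dom}\varphi_A\subset C$. □

The next result should be contrasted with Theorem 4.6.

**Corollary 5.5.** *Let $E$ be separable and reflexive, and let $C\subset B$ be nonempty, closed and convex. Suppose that $q$ takes a positive value on every closed subspace of finite codimension in $(\operatorname{bar}C)^\perp$. Then $C$ is the closure of a Fitzpatrick domain if, and only if, it is obtuse. This applies whenever $\dim E=\infty$ and $C$ is a finite intersection of closed half–spaces.*

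*Proof.* Necessity follows from Theorem 3.5. Let $C$ be obtuse, $F\subset C$ be finite, $v_0\in F$ and $u\notin C$. Choose $k$ with $\lfloor u,k\rfloor>\sigma_C(k)$. Choose $w\in(\operatorname{bar}C)^\perp$ annihilating $F\cup\{u\}$, with $q(w)=1$. For $t>0$, put
$$a_t:=v_0+tk+\sqrt{t\big(\sigma_C(k)-\lfloor v_0,k\rfloor\big)-t^2q(k)}\;w .$$
Then $a_t\in C$ and $q(a_t)=q(v_0)+t\sigma_C(k)$. So
$$\ell_{a_t}(v)=\ell_{v_0}(v)+t\big(\lfloor v,k\rfloor-\sigma_C(k)\big)\qquad(v\in F\cup\{u\}).$$
Letting $t\to\infty$ shows that $u\notin\widehat F$. Hence Theorem 5.4 applies.

If $C$ is a finite intersection of closed half–spaces then $(\operatorname{bar}C)^\perp$ has finite codimension in $B$. Any closed subspace of finite codimension in $B$ contains a product of closed subspaces of finite codimension in $E$ and $E^*$. When $\dim E=\infty$, $q$ takes positive values on such a product. □

## 6. Solvability and rectangularity

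Let $\rho(x,x^*):=(-x,x^*)$. Then $q\circ\rho=-q$ and $\lfloor\rho u,v\rfloor=-\lfloor u,\rho v\rfloor$. A point $(x,x^*)$ lies in $G(S)+\rho G(T)$ exactly when $x^*\in S(x+y)+Ty$ has a solution $y$.

In [15, Theorem 3.14] and [18], this set is studied by replacing the graphs with the domains of representing convex functions. Theorem 6.1 identifies the largest replacement that always preserves its closure.

**Theorem 6.1.** *Let $E$ be reflexive and $A$ be maximal monotone. Then:*

(a) *$\overline{A+\rho A'}=\overline{N(A)+\rho N(A')}$ for every maximal monotone $A'$.*

(b) *$N(A)=\bigcap\big\{\overline{A+\rho A'}:\ A'\text{ is maximal monotone and }0\in A'\big\}$.*

*Consequently, maximal monotone sets $A_1,A_2$ satisfy $\overline{A_1+\rho A'}=\overline{A_2+\rho A'}$ for all maximal monotone $A'$ if, and only if, $N(A_1)=N(A_2)$.*

*Proof.* (a) The set $X:=\overline{A+\rho A'}$ is convex (compare [18]). Indeed, write $A=G(S)$ and $A'=G(T)$. The multifunction $(x,y^*)\mapsto Sx\times T^{-1}y^*$ from $E\times E^*$ into $E^*\times E$ is maximal monotone. It remains so after adding the continuous skew linear map $(x,y^*)\mapsto(y^*,-x)$. The range of the sum is
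$$\{(x^*+y^*,\,y-x):\ (x,x^*)\in A,\ (y,y^*)\in A'\},$$
which is the image of $A+\rho A'$ under a linear isomorphism. In a reflexive space, the range of a maximal monotone multifunction has convex closure (see [15, Lemma 7.1]).

Let $k\in\operatorname{bar}X$. Then $\sigma_X(k)=\sigma_A(k)+\sigma_{A'}(-\rho k)$, and both terms are finite. Lemma 2.5(a) gives $q(k)\le0$ and $-q(k)\le0$. So $k$ and $-\rho k$ are null, and $\lfloor\cdot,k\rfloor\le\sigma_X(k)$ on $N(A)+\rho N(A')$. Hence $N(A)+\rho N(A')\subset X$. The opposite inclusion in (a) is clear.

(b) The inclusion "$\subset$" follows from (a). If $u\notin N(A)$, choose a null $n$ with $\lfloor u,n\rfloor>\sigma_A(n)$. The hyperplane $\{\rho n\}^\perp$ has barrier cone $\mathbb R\rho n$. By Theorem 3.1, it contains a maximal monotone set $A'$ with $0\in A'$. Then $\lfloor\cdot,n\rfloor\le\sigma_A(n)$ on $A+\rho A'$, so $u\notin\overline{A+\rho A'}$. □

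**Remark 6.2.** If $A$ is compact at infinity, Theorem 4.5 allows us to replace $N(A)$ by $\overline{\operatorname{dom}\varphi_A}$ in (b). Up to closure, the fitzpatrification is then the largest enlargement that preserves approximate solvability against every maximal monotone $T$. By Theorem 4.8, this holds for all maximal monotone $A$ exactly when $\dim E<\infty$.

A monotone multifunction $S$ is *rectangular* if $D(S)\times R(S)\subset\operatorname{dom}\varphi_{G(S)}$. It is *paramonotone* if, whenever $(x,x^*),(z,z^*)\in G(S)$ and $\langle x-z,x^*-z^*\rangle=0$, we also have $(x,z^*),(z,x^*)\in G(S)$. The two properties coincide for maximal monotone linear relations in finite dimensions [4, Corollary 4.9]. We finish with a nonlinear result in this direction.

**Corollary 6.3.** *Let $E$ be reflexive, and let $A=G(S)$ be maximal monotone and compact at infinity. Then $\overline{\operatorname{dom}\varphi_A}=\overline{D(S)}\times\overline{R(S)}$ if, and only if,*
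$$\langle y,y^*\rangle=0\quad\Longrightarrow\quad\sigma_A(y,y^*)=\sigma_A(y,0)+\sigma_A(0,y^*).\tag{6.3.1}$$
*This condition holds if $\dim E<\infty$, $S$ is paramonotone, and $A$ is a cone or a finite union of convex polyhedra.*

*Proof.* The set $\overline{D(S)}\times\overline{R(S)}$ is a product of closed convex sets, and so is null–convex. Its support function is the right side of the equality in (6.3.1). Two null–convex sets coincide exactly when their support functions agree on null vectors. So the equivalence follows from Theorem 4.5.

For the last assertion, let $n=(y,y^*)$ be null. The inequality "$\le$" in (6.3.1) always holds, so we may assume that $\sigma_A(n)<\infty$. Under either hypothesis on $A$, this supremum is attained at some $a\in A$. For $b\in A$ and $t>0$,
$$q(a+tn-b)=q(a-b)+t\lfloor a-b,n\rfloor\ge0 .$$
Hence $a+tn\in A$, by maximality. Paramonotonicity then gives $a+tn'\in A$ for both $n'=(y,0)$ and $n'=(0,y^*)$. Letting $t\to\infty$ in $q(a+tn'-b)\ge0$ shows that $\sigma_A(n')=\lfloor a,n'\rfloor$. Adding these two equalities gives (6.3.1). □
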